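# Coherence and Necessary Sampling Densities for Reconstruction beyond the Generic Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Király and Theran showed that a generic point of an incoherent $d$-dimensional variety in $n$-space is determined, up to finitely many choices, by $O(d\log n)$ random coordinates. We study how far the words "generic" and "finitely many" can be improved when *every* tangent space has coherence $O(d/n)$. For polynomial models of fixed degree at least three, confining the exceptional signals to codimension greater than $c$ takes $\Theta(dc\log(ed/c))$ samples in the worst case. We also construct a cone over a smooth projective variety, with all differences of signals incoherent, on which no choice of fewer than $d^2/20$ coordinates has finite fibers. Finally, unique reconstruction of a generic signal can take $\Omega(d^2)$ random samples for models of degree $O(d)$. This is sharp up to a logarithm, while $O(d\log d)$ samples suffice for quadratic models.

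## 1. Introduction

### 1.1. Generic Signals, Finite Fibers, and $d\log d$

Király and Theran [1] model compressed sensing as the projection of an irreducible variety $\mathcal X\subseteq\mathbb C^n$ onto randomly chosen coordinates. Their Theorem 1 says that, at a sampling rate of order $\operatorname{coh}(\mathcal X)\log n$, the fiber through a generic signal is finite with high probability. The coherence is at least $d/n$, where $d=\dim\mathcal X$. When it is of this order, nearly linearly many samples suffice.

The theorem allows a hypersurface of exceptional signals, and it allows several solutions for the others. For generic linear measurements, both restrictions can be removed almost for free: $d$ measurements make every fiber finite, and $d+1$ identify a generic signal [2, Answer 2 and Theorem 1.1]. Linear bounds persist for suitable continuous families of measurements [3, 4].

For a finite family such as the coordinates, the general guarantees for all signals multiply a worst-case coherence by an entropy [5, 6, 7]. With the covering numbers of polynomial images [8], this gives order $d^2$ samples, up to logarithms, even at minimal coherence. One might suspect that the square comes from the method. Berk et al. [6] ask whether it can be improved for neural network models, and Liu [9] showed that it is absent for Pauli measurements of low-rank matrices. The lower bounds of [1, Section 1.6] and [10], for incoherent subspaces and for Hadamard sampling, exceed the dimension only by logarithmic factors.

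We show that the square is necessary, and that the cost grows from $d\log d$ to $d^2$ as the exceptional set is required to shrink. The table gives the number of samples for polynomial models whose tangent spaces all have coherence $O(d/n)$.

| Goal | Degree of the model | Generic linear measurements | Random coordinates, worst case |
|---|---|---|---|
| Generic fiber finite | fixed | $d$ | $\Theta(d\log d)$ |
| Exceptions of codimension $>c$ | fixed, $\ge3$ | $d$ | $\Theta(dc\log(ed/c))$ |
| Every fiber finite | fixed, $\ge 3$ | $d$ | $\Theta(d^2)$ |
| Generic signal unique | $2$ | $d+1$ | $\Theta(d\log d)$ |
| Generic signal unique | $O(d)$ | $d+1$ | $\Omega(d^2)$ and $O(d^2\log d)$ |

### 1.2. The Sampling Model

The *sample* $S\subseteq\{1,\dots,n\}$ contains each index independently with probability $\rho$, and $\Omega_S:\mathcal X\to\mathbb C^S$ is the coordinate projection. The *exceptional set* is
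$$\operatorname{Exc}(S)=\{x\in\mathcal X\;;\;\Omega_S^{-1}(\Omega_S(x))\text{ is infinite}\}.$$
Codimensions are taken in $\mathcal X$, and the empty set has infinite codimension.

The coherence of a linear space $H\subseteq\mathbb C^n$ with orthogonal projector $\mathcal P$ is
$$\operatorname{coh}(H)=\max_i\|\mathcal Pe_i\|^2=\max_{0\ne y\in H}\|y\|_\infty^2/\|y\|^2 .$$
In [1], $\operatorname{coh}(\mathcal X)$ is the infimum of $\operatorname{coh}(T_x\mathcal X)$ over the smooth points. We call the supremum the *upper coherence* $\overline{\operatorname{coh}}(\mathcal X)$. Then $d/n\le\operatorname{coh}(\mathcal X)\le\overline{\operatorname{coh}}(\mathcal X)$.

A *model of dimension $d$ and degree $k$* is the image $\mathcal X$ of a closed embedding $F:\mathbb C^d\to\mathbb C^n$ whose coordinates are polynomials of degree at most $k$. It is smooth and irreducible. We identify it with $\mathbb C^d$ and write $F_S=\Omega_S\circ F$.

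We work over $\mathbb C$. All our examples have real coefficients, and the failures they exhibit also occur for real signals.

### 1.3. Contributions

- A lower bound on the sampling rate in terms of the codimension of the exceptional set, with a matching upper bound.
- A quadratic lower bound for reconstructing all signals, valid for every choice of coordinates.
- A quadratic lower bound for uniquely reconstructing a generic signal.
- Sufficient rates for uniqueness that assume incoherence of tangent spaces only.

### 1.4. Main theorem: coherence and the exceptional set

**Theorem 1.** *Let $1\le c\le d/4$ be integers. For infinitely many $n$, there is a model $\mathcal X\subseteq\mathbb C^n$ of dimension $d$ and degree $3$, with $\mu=\overline{\operatorname{coh}}(\mathcal X)\le 6d/n$, such that if*
$$\rho\le\tfrac1{200}\cdot\mu\cdot c\log(ed/c),$$
*then $\operatorname{codim}\operatorname{Exc}(S)\le c$ with probability at least $4/5$.*

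No model of bounded degree behaves worse, except for the constant.

**Theorem 2.** *Let $\mathcal X$ be a model of dimension $d$, degree $k$ and upper coherence $\mu$, and let $1\le c\le d$. If*
$$\rho\ge2\mu\,\bigl(2c\log(4ekd/c)+\lambda\bigr),\quad\text{with }\lambda>0,$$
*then $\operatorname{codim}\operatorname{Exc}(S)>c$ with probability at least $1-e^{-\lambda}$.*

For $c>d/4$, Theorem 1 can be applied with $\lfloor d/4\rfloor$. Thus the two bounds match for all $c$ and every fixed $k\ge3$. At $c=1$ we recover the logarithm of [1], and at $c=d$ it has become a factor $d$.

### 1.5. Applications

The methods behind Theorems 1 and 2 apply to two further forms of reconstruction.

**Reconstruction of All Signals.** One could hope to avoid Theorem 1 by selecting the coordinates carefully, or by assuming that all differences of signals are incoherent, as is customary for restricted isometries. Neither helps.

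**Theorem 3.** *There is an absolute constant $C$ with the following property. For infinitely many $d$, there is a homogeneous cubic map $F:\mathbb C^d\to\mathbb C^n$, with $n=\Theta(d^2)$, which embeds $\mathbb P^{d-1}$ in $\mathbb P^{n-1}$ and whose image $\mathcal X$ satisfies:*

1. *$\|x-x'\|_\infty^2\le C\frac dn\|x-x'\|^2$ for all $x,x'\in\mathcal X$. In particular, $\overline{\operatorname{coh}}(\mathcal X)\le Cd/n$.*
2. *For every set $S$ of fewer than $d^2/20$ coordinates, $\Omega_S$ vanishes on a line in $\mathcal X$.*

By [1], $O(d\log d)$ random coordinates suffice for a generic signal on the same variety. The second assertion also rules out adaptive sampling, since an adaptive scheme must handle the zero signal. Theorem 3 gives a negative answer to the polynomial analogue of the question in [6]. It makes no claim about the ReLU networks considered there.

The obstruction is the one used by Błasiok et al. [10]: there are so many signals of small support that one of them avoids the sample. For a union of lines this is easy to arrange. The work lies in placing exponentially many such lines on one irreducible variety, parametrized in low degree, without creating a coherent direction anywhere.

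**Unique Reconstruction.** We say that $S$ *identifies generic signals* if $\Omega_S^{-1}(\Omega_S(x))=\{x\}$ for all $x$ outside a proper subvariety.

**Theorem 4.** *For infinitely many $d$, there is a model of dimension $d$ and degree $12d+16$, with $n=\Theta(d^2)$ and upper coherence at most $6d/n$, such that for $\rho\le1/10$ the sample identifies generic signals with probability at most $e^{-d/400}$.*

Here finiteness takes $O(d\log d)$ samples, and uniqueness takes a constant fraction of all coordinates. The next result shows that this is the worst possible up to a factor $\log d$, and that quadratic models behave differently.

**Theorem 5.** *Let $\mathcal X$ be a model of dimension $d$, degree $k$ and upper coherence $\mu$, and let $\lambda>0$. The sample identifies generic signals with probability at least $1-e^{-\lambda}$ in each of the following cases:*

1. *$\rho\ge2\mu\,(2d\log(2k)+\lambda)$;*
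2. *$k=2$ and $\rho\ge2\mu\,(\log(8d^2)+\lambda)$.*

### 1.6. Upper coherence and the choice of model

Two small examples explain our hypotheses. In both, $n=2R+1$ and each repeated coordinate occurs $R$ times.

The surface $(x,\dots,x,\,xy,\dots,xy,\,y)$ has coherence at most $1/R$, as one sees at $(x,y)=(1,0)$. Unless the last coordinate is observed, the whole line $x=0$ is exceptional. So the infimum used in [1] gives no control on the codimension of the exceptional set.

The smooth curve $(t^2,\dots,t^2,\,t^{-2},\dots,t^{-2},\,t)$ has upper coherence at most $1/R$. Unless the last coordinate is observed, $t$ and $-t$ cannot be distinguished. So Theorem 5 needs a global hypothesis on $\mathcal X$.

## 2. Coherence and the Exceptional Set

### 2.1. Spread Vectors and Bounds on Upper Coherence

**Definition 2.1.** A vector $y$ is *$s$-spread* if $\|y\|_\infty^2\le\|y\|^2/s$.

A subspace has coherence at most $1/s$ exactly when all its vectors are $s$-spread. A multiple of the indicator of at least $s$ coordinates is $s$-spread.

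**Lemma 2.2.** *If $\operatorname{coh}(H)\le\mu$, then at least $r/\mu$ coordinate functions are nonzero on any $r$-dimensional subspace of $H$.*

*Proof.* The subspace also has coherence at most $\mu$. Its projector has trace $r$ and diagonal entries at most $\mu$. The entries belonging to vanishing coordinates are zero. ∎

Each of our examples consists of two maps. The map $G$ carries the coordinates that are hard to sample. The map $P$ dominates every variation of $G$, except in certain spread directions. The next lemma turns such a pair into an incoherent variety.

We write $\mathrm dP$ for $\mathrm dP_x(v)$ and $\Delta P$ for $P(x)-P(x')$. Constants in $O_*(\cdot)$ may depend on the maps, but not on $x$, $x'$ or $v$.

**Lemma 2.3.** *Let $P:\mathbb C^d\to\mathbb C^p$ and $G:\mathbb C^d\to\mathbb C^g$ be polynomial maps with real coefficients, and let $s\ge1$ be an integer. Suppose that, for all $v$ and all $x$ in a dense set,*
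$$\mathrm dG=(\text{an $s$-spread vector})+O_*(\|\mathrm dP\|).\tag{1}$$
*Then there are $\varepsilon>0$ and a real linear map $\Lambda:\mathbb C^p\to\mathbb C^{\min(p,2d)}$, equal to the identity if $p\le2d$, such that for*
$$F=(\underbrace{\Lambda P,\dots,\Lambda P}_{s},\ \varepsilon G)$$
*every $\mathrm dF$ is $(s/2)$-spread. Moreover, $\|\mathrm dP\|=O_*(\|\Lambda\,\mathrm dP\|)$.*

*If $P$ is homogeneous and (1) holds for all $x,x'$ with $\Delta$ in place of $\mathrm d$, then the conclusions hold for both $\Delta$ and $\mathrm d$.*

*Proof.* The closure of the set of vectors $\mathrm dP$ is an algebraic cone of dimension at most $2d$. If $p>2d$, the kernel of a generic linear map to $\mathbb C^{2d}$ meets this cone only at $0$. Such a map can be chosen real. Compactness of the unit sphere gives $\|\mathrm dP\|=O_*(\|\Lambda\,\mathrm dP\|)$.

By (1) and the triangle inequality, there is a constant $K$ with
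$$\|\mathrm dG\|_\infty\le s^{-1/2}\|\mathrm dG\|+K\|\Lambda\,\mathrm dP\|.$$
By continuity this holds for all $x$. Hence the last $g$ entries of $\mathrm dF$ have modulus at most $(s^{-1/2}+\varepsilon K)\|\mathrm dF\|$. Every other entry occurs $s$ times, so it has modulus at most $s^{-1/2}\|\mathrm dF\|$. Choose $\varepsilon$ so that $s^{-1/2}+\varepsilon K\le(2/s)^{1/2}$.

For homogeneous $P$, the vectors $\Delta P$ also form a cone of dimension at most $2d$, and the same argument applies. Differentials are limits of rescaled differences. ∎

### 2.2. The Main Theorem

The construction uses $c$ variables $u_j$, each of which selects one of about $d/c$ labels. Fixing a selection costs only $c$ in codimension, and it releases one spread direction.

*Proof of Theorem 1.* Put
$$b=\lfloor(d-1)/c\rfloor-2,\qquad h=\lfloor c/2\rfloor,\qquad d_0=c(b+2)+1 .$$
Then $b\ge1$, $d_0\le d$, and $d/c\le b+3\le4b$. Take any integer $q\ge\log(eb)$, and let $s=q(c-h)$.

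*The model.* The variables are $t$, $u_j$ and $z_{ja}$, for $1\le j\le c$ and $0\le a\le b$, together with $d-d_0$ padding variables. Let $P$ consist of the padding variables and the polynomials
$$u_j,\qquad y_{ja}=(u_j-a)z_{ja},\qquad y'_{ja}=(u_j-a)^2z_{ja},\qquad \sum_{a=0}^bz_{ja}-t,\qquad\sum_{j=1}^cz_{j0}-ht .$$
It has $d+d_0-1\le2d$ entries. Let $G$ consist of $q$ copies of each $z_{ja}$ with $a\ge1$.

*Coherence.* Fix a point, and let $a_j\in\{0,\dots,b\}$ be a label nearest to $u_j$. For $a\ne a_j$ we have $|u_j-a|\ge1/2$. The identity
$$(u_j-a)^2\,\mathrm dz_{ja}=2(u_j-a)\,\mathrm dy_{ja}-\mathrm dy'_{ja}$$
then gives $|\mathrm dz_{ja}|\le4|\mathrm dy_{ja}|+4|\mathrm dy'_{ja}|$. Using the entry $\sum_az_{ja}-t$ of $P$, we obtain, for all $a$,
$$\mathrm dz_{ja}=\mathbf 1[a=a_j]\,\mathrm dt+O_*(\|\mathrm dP\|).$$

Let $h'$ be the number of $j$ with $a_j=0$. The last entry of $P$ gives $(h'-h)\,\mathrm dt=O_*(\|\mathrm dP\|)$. If $h'\neq h$, it follows that $\mathrm dG=O_*(\|\mathrm dP\|)$. If $h'=h$, then up to such an error $\mathrm dG$ is $\mathrm dt$ times the indicator of $s$ coordinates. Thus (1) holds.

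Let $F$ be given by Lemma 2.3, with $\Lambda$ the identity. Its linear coordinates determine the padding variables, $u$, the $z_{ja}$ with $a\ge1$, the differences $z_{j0}-t$, and finally $(c-h)t$. So $F$ has a linear left inverse and is a closed embedding. Since $n\le2ds+cbq\le3ds$, we have $\mu\le2/s\le6d/n$. Varying $q$ gives infinitely many $n$.

*Exceptional signals.* Call $j$ *open* if, for some $a\ge1$, none of the $q$ copies of $z_{ja}$ is sampled. Suppose that at least $c-h$ indices are open. For exactly $c-h$ of them, let $a_j$ be such an unsampled label. For the other $h$ indices, let $a_j=0$.

The subspace $u=(a_1,\dots,a_c)$ has codimension $c$. On it, add the same number to $t$ and to all the $z_{j,a_j}$. This changes neither $P$ nor any sampled entry of $G$. Hence the whole subspace is exceptional.

*Probability.* We have $\mu c\le4/q$ and $\log(ed/c)\le2.4\log(eb)$. The hypothesis therefore gives $\rho q\le\frac1{20}\log(eb)$, and in particular $\rho\le1/20$. A given label is unsampled with probability
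$$\pi=(1-\rho)^q\ge e^{-2\rho q}\ge(eb)^{-1/10}.$$
An index fails to be open with probability $(1-\pi)^b\le1/10$. For $b=1,2$ this is a direct calculation, and for $b\ge3$ it follows from $\pi b>2.4$. By Markov's inequality, more than $h$ indices fail with probability at most $c/(10(h+1))\le1/5$. ∎

### 2.3. The matching upper bound

For a model $F$, define the closed sets
$$\Sigma_j(S)=\{x\in\mathbb C^d\;;\;\dim\ker\mathrm d(F_S)_x\ge j\}.$$
Theorem 2 needs only $j=1$. The other values will be used for uniqueness.

**Proposition 2.4.** *For a model of dimension $d$, degree $k$ and upper coherence $\mu$, and for $1\le c,j\le d$,*
$$\Pr\bigl(\operatorname{codim}\Sigma_j(S)\le c\bigr)\le(2k)^c\binom{c+d-1}{c}\binom dj\exp\Bigl(-\frac{j\rho}{2\mu}\Bigr).$$

*Proof.* There are finitely many sets $S$. We can therefore fix an affine $c$-plane $\Pi\subseteq\mathbb C^d$ that meets every $\Sigma_j(S)$ of codimension at most $c$.

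Let $\overline\Pi\cong\mathbb P^c$ be its projective closure. Embed $Y_0=\overline\Pi\times\mathbb P^{d-1}$ by the forms of bidegree $(k,1)$. Its degree is then $k^c\binom{c+d-1}c$. After homogenizing to this bidegree, the equation $\mathrm d(F_i)_x(v)=0$ is given by a linear form $h_i$ on the ambient space.

Let $\mathcal L$ be the family of sets $\{x\}\times\mathbb P(L)$ with $x\in\Pi$ and $\dim L=j$. If $\operatorname{codim}\Sigma_j(S)\le c$, then all sampled forms vanish on some member of $\mathcal L$.

Let $Y\subseteq Y_0$ be irreducible of dimension $\ell-1$, and suppose that it contains a member of $\mathcal L$ over $x\in\Pi$. The fiber of $Y$ over $x$ has dimension at least $\max(j-1,\ell-1-c)$. It therefore spans a linear subspace $L'\subseteq\mathbb C^d$ of dimension at least
$$r_\ell=\max(j,\ell-c).$$
If $h_i$ vanishes on $Y$, then the $i$th coordinate vanishes on $\mathrm dF_x(L')$. Since $\mathrm dF_x$ is injective, Lemma 2.2 shows that at least $r_\ell/\mu$ of the forms are nonzero on $Y$.

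Lemma A.1 now applies, and the product appearing there is
$$\prod_{\ell=j+1}^{c+d}\frac{r_\ell}{r_\ell-j/2}=2^c\prod_{r=j+1}^d\frac r{r-j/2}\le2^c\prod_{r=j+1}^d\frac r{r-j}=2^c\binom dj.\qquad∎$$

*Proof of Theorem 2.* An infinite fiber has a non-isolated point, which lies in $\Sigma_1(S)$. Thus $\operatorname{Exc}(S)\subseteq F_S^{-1}(F_S(\Sigma_1(S)))$. The restriction of $F_S$ to the complement of $\Sigma_1(S)$ has finite fibers, so $\dim\operatorname{Exc}(S)\le\dim\Sigma_1(S)$.

Apply Proposition 2.4 with $j=1$. Since $\binom{c+d-1}c\le(2ed/c)^c$ and $d\le(ed/c)^c$, the failure probability is at most $(4ekd/c)^{2c}e^{-\rho/(2\mu)}\le e^{-\lambda}$. ∎

## 3. Coherence for Uniform and Unique Reconstruction

Both examples in this section use Gallager's low-density parity-check codes with column weight three and row weight four [11, Chapter 2]. We need the following statement.

**Proposition 3.1** (Gallager). *There is $\delta>0$ such that, for infinitely many $m$, there is a linear code $\mathcal C\subseteq\mathbb F_2^m$ of dimension at least $m/4$ and minimum weight at least $\delta m$, defined by parity checks that each involve four distinct positions.*

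By the dimension bound, for any set of fewer than $m/4$ positions, some nonzero codeword vanishes on that set. We take $m$ large throughout.

### 3.1. All Signals: a Cubic Cone

We first describe the lines that will be invisible. Let $L=\lceil\log_2m\rceil$. Take variables $x_0$, $\xi_1,\dots,\xi_m$, $\eta_1,\dots,\eta_m$ and $\beta_0,\dots,\beta_{L-1}$, subject to
$$\sum_j\eta_j=x_0,\qquad\sum_i\xi_i=x_0+\sum_l2^l\beta_l .$$
These equations define a vector space of dimension $d=2m+L-1$, which we identify with $\mathbb C^d$. Let $Q$ be the vector of the following quadratic forms:

- $y(y-x_0)$, for each variable $y$ other than $x_0$;
- $(x_0-2\xi_{i_1})(x_0-2\xi_{i_2})-(x_0-2\xi_{i_3})(x_0-2\xi_{i_4})$, for each check $\{i_1,i_2,i_3,i_4\}$ of $\mathcal C$.

**Lemma 3.2.** *The zero set $Z\subseteq\mathbb P^{d-1}$ of $Q$ has exactly one point for each pair consisting of a nonzero codeword $\gamma$ and an index $j\le m$. This point has $x_0=1$, $\xi=\gamma$ and $\eta=e_j$. At each $z\in Z$, the kernel of $\mathrm dQ_z$ is $\mathbb Cz$.*

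*Proof.* If $x_0=0$, the first group of equations forces every variable to vanish. If $x_0=1$, all variables lie in $\{0,1\}$, and the second group says that $\xi\in\mathcal C$. The linear equations say that $\eta$ is a unit vector, that $\xi\ne0$, and that $\beta$ is the binary expansion of $\sum_i\xi_i-1$.

At such a point, $\mathrm d(y(y-x_0))=0$ is equivalent to $\mathrm dy=y\,\mathrm dx_0$. This gives the kernel. ∎

We represent points of $Z$ with $x_0=1$. Define the homogeneous cubic maps
$$P(x)=x\otimes Q(x),\qquad G(x)=(x_0\xi_i\eta_j)_{1\le i,j\le m}.$$
At the point $z$ belonging to $(\gamma,j)$, we have $P(z)=0$. The matrix $G(z)$ has $\gamma$ in column $j$ and zeros elsewhere.

**Lemma 3.3.** *Let $s=\lfloor\delta m/4\rfloor$. For all $x,x'$, the vector $\Delta G$ is an $s$-spread vector plus $O_*(\|\Delta P\|)$.*

*Proof.* We first show that any combination $w=\alpha G(z)+\alpha'G(z')$ with $z,z'\in Z$ is $s$-spread. This is clear if $z=z'$. Otherwise, divide the union of the two supports into three classes, on which $w$ equals $\alpha$, $\alpha'$ and $\alpha+\alpha'$. By the minimum weight of $\mathcal C$, any two classes together contain at least $\delta m$ positions. So two of the classes contain at least $\delta m/2$ positions each. If $w_1,w_2$ are the values on these two, then
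$$\|w\|_\infty^2\le(|w_1|+|w_2|)^2\le2(|w_1|^2+|w_2|^2)\le\frac4{\delta m}\|w\|^2.$$

Next we express $G$ through $P$. Where an entry $P_l$ is nonzero, we have $G=(G/P_l)P_l$, and $G/P_l$ is a smooth function of $[x]\in\mathbb P^{d-1}$. Near $z\in Z$, Lemma 3.2 shows that $d-1$ entries of $Q$ are local coordinates centered at $z$ in the chart $x_0=1$. Consequently,
$$G(x)=x_0^3G(z)+\sum_lg_l([x])\,x_0Q_l(x)$$
on a neighborhood $U_z$, with holomorphic $g_l$. Choose the $U_z$ pairwise disjoint. A partition of unity subordinate to the sets $U_z$ and $\{P_l\ne0\}$ yields
$$G(x)=\sum_{z\in Z}\varphi_z([x])\,x_0^3\,G(z)+M([x])\,P(x).\tag{2}$$
Here $M$ is a smooth matrix-valued function on $\mathbb P^{d-1}$, and at most one $\varphi_z$ is nonzero at any point.

If $x$ or $x'$ is zero, the lemma follows from (2). Otherwise, (2) gives
$$\Delta G=w+M([x])\,\Delta P+\bigl(M([x])-M([x'])\bigr)P(x'),$$
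with $w$ as in the first paragraph. Let $\theta$ be the sine of the angle between the lines $[x]$ and $[x']$. By compactness, $M$ is bounded and $M([x])-M([x'])=O_*(\theta)$.

Finally, project the first tensor factor of $\Delta P$ onto $x^\perp$. This annihilates $P(x)$ and multiplies the norm of $P(x')$ by $\theta$. Hence $\theta\|P(x')\|\le\|\Delta P\|$, which bounds the last term. ∎

*Proof of Theorem 3.* Let $F$ be given by Lemmas 2.3 and 3.3. Then $n=2ds+m^2$, and all differences of signals are $(s/2)$-spread. Since $m$ and $s$ are both of order $d$, we obtain $n=\Theta(d^2)$ and the first assertion.

We check that $F$ is a projective embedding. By the bounds on $\Lambda$ in Lemma 2.3, it suffices to do this for $(P,G)$. This map has no nontrivial zero, since $G\neq0$ on $Z$. A nonzero value of $P$ determines $[x]$, and the matrices $G(z)$ are pairwise non-proportional. So the map is injective on $\mathbb P^{d-1}$. Further, if
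$$\mathrm dP=v\otimes Q(x)+x\otimes\mathrm dQ_x(v)=0$$
at $x\ne0$, then $v\in\mathbb Cx$. This is immediate when $Q(x)\ne0$, and otherwise it follows from Lemma 3.2. As $\mathrm dF_x(x)=3F(x)\ne0$, the map is an immersion.

Now let $|S|<d^2/20$. For large $m$, this is less than $m^2/4$. Some column $j$ of $G$ then has fewer than $m/4$ entries in $S$. Choose a nonzero codeword $\gamma$ vanishing at those positions, and let $z$ belong to $(\gamma,j)$. Then $F(z)\ne0$ and $F_S(z)=0$, so $\Omega_S$ vanishes on the line $\mathbb CF(z)\subseteq\mathcal X$. ∎

### 3.2. Unique Reconstruction: Hidden Changes of Sign

In the next example, codewords act by birational maps that preserve $P$. The construction is modelled on the Danielewski surface $uw=p^2-1$ [12]. That surface contains an affine plane, given by $p=1+uz$, and changing all signs moves this plane without fixing a point of the surface.

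*Proof of Theorem 4.* Let $d=2m$, with variables $u,z\in\mathbb C^m$. For each position $i$ and each check $J$ of $\mathcal C$, put
$$f=\prod_iu_i^2,\qquad f_i=\frac f{u_i^2},\qquad p_i=1+fz_i,\qquad w_i=\frac{p_i^2-1}f,\qquad w_J=\frac{\prod_{i\in J}p_i-1}f .$$
All of these are polynomials. Let $A$ be the vector with entries
$$f,\quad f_i,\quad u_i^2,\quad u_ip_i,\quad p_i^2,\quad w_i,\quad w_J,$$
whose degrees are at most $6m+4$. Set $P=(A,A^{\otimes4})$, $G=(u,z)$ and $s=\lfloor\delta m\rfloor$.

*Coherence.* We verify (1) on the dense set $f\ne0$. For any vector $y$, expanding the squared norm gives
$$\|\mathrm d(y^{\otimes r})\|\ge\|y\|^{r-1}\|\mathrm dy\|,\tag{3}$$
because the cross terms are nonnegative. With $N=1+\|A\|$, it follows that $N^3\|\mathrm dA\|=O_*(\|\mathrm dP\|)$. So errors of size $O_*(N^3\|\mathrm dA\|)$ are permitted.

The identity $1=p_i^2-u_i^2f_iw_i$ shows that $\|(u_i,p_i)\|\ge1/N$. Applying (3) to $y=(u_i,p_i)$ with $r=2$, we get
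$$|\mathrm du_i|+|\mathrm dp_i|=O_*(N\|\mathrm dA\|).\tag{4}$$
It remains to treat $\mathrm dz$. If $|f|\ge1/(10N)$, then by (4) and $|p_i|\le N$,
$$\mathrm dz_i=\frac{\mathrm dp_i}f-\frac{(p_i-1)\,\mathrm df}{f^2}=O_*(N^3\|\mathrm dA\|).$$

Suppose instead that $0<|f|<1/(10N)$. Then each $p_i^2$ and each $\prod_{i\in J}p_i$ lies within $1/10$ of $1$. Let $\sigma_i\in\{\pm1\}$ be the sign nearest to $p_i$. We have $|p_i+\sigma_i|\ge1$, and therefore $|p_i-\sigma_i|<1/10$. It follows that $\prod_{i\in J}\sigma_i=1$ for every check. Thus $\{i\;;\;\sigma_i=-1\}$ is the support of a codeword, and $\sigma-\mathbf 1$ is $s$-spread. Differentiating
$$z_i=\frac{\sigma_i-1}f+\frac{w_i}{p_i+\sigma_i}$$
and using (4), we obtain
$$\mathrm dz=(\sigma-\mathbf 1)\,\mathrm d(1/f)+O_*(N^2\|\mathrm dA\|).$$
This proves (1).

The map $F$ of Lemma 2.3 contains $\varepsilon(u,z)$, so it is a closed embedding. Its degree is at most $12d+16$, and $n=2ds+d=\Theta(d^2)$. Its upper coherence is at most $2/s\le6d/n$.

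*Ambiguity.* Let $I$ be the set of $i$ for which the entry $u_i$ or $z_i$ of $G$ is sampled. For $\rho\le1/10$, we have $\mathbb E|I|\le m/5$. By Hoeffding's inequality, $|I|<m/4$ except with probability $e^{-m/200}=e^{-d/400}$.

In that case, take a nonzero codeword vanishing on $I$. For each $i$ in its support, substitute
$$u_i\mapsto-u_i,\qquad z_i\mapsto-z_i-2/f .$$
This fixes $f$ and changes the sign of the corresponding $p_i$. Every check contains an even number of these positions, so $A$ and $P$ are unchanged. The sampled entries of $G$ are unchanged as well. Hence every signal with $f\ne0$ shares its observations with a different signal. ∎

### 3.3. Unique Reconstruction: Sufficient Rates

*Proof of Theorem 5.* *Case 1.* Let $V$ be the closure of $\{\mathrm dF_x(v)\;;\;x,v\in\mathbb C^d\}$. Its Zariski and Euclidean closures agree, so every vector in $V$ is $(1/\mu)$-spread. In particular, each nonzero vector has at least $1/\mu$ nonzero coordinates. The cone $V$ is irreducible of dimension at most $2d$, and it has degree at most $k^{2d}$ by Bézout's inequality.

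Apply Lemma A.1 to $\mathbb P(V)$ and the coordinate forms, with $\mathcal L$ the family of points and $j=r_\ell=1$. Except with probability $(2k)^{2d}e^{-\rho/(2\mu)}\le e^{-\lambda}$, no nonzero vector of $V$ vanishes on $S$. By compactness, there is then a constant $K$ with
$$\|\mathrm dF_x(v)\|\le K\|\mathrm d(F_S)_x(v)\|\qquad\text{for all }x,v.\tag{5}$$

So $F_S$ is an immersion. It is also proper. Otherwise, curve selection [13, Section 2.5] would give a semialgebraic arc tending to infinity on which $F_S$ is bounded. The real coordinates of $F_S$ are eventually monotone along this arc, so the image of a final segment has finite length. By (5), the same holds for $F$. This is impossible for a closed embedding.

A proper polynomial map is finite. Therefore $F_S$ lifts to a finite, surjective, unramified morphism $\mathbb C^d\to Y$, where $Y$ is the normalization of its image. A dominant unramified morphism from an irreducible variety to a normal variety is étale [14, Exposé I, Section 9]. The lift is thus a finite covering, say with $\nu$ sheets. Euler characteristics give
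$$1=\chi(\mathbb C^d)=\nu\,\chi(Y),$$
so $\nu=1$. The normalization map is one-to-one over a dense open set, and the claim follows.

*Case 2.* By Proposition 2.4 with $c=j$ and $k=2$,
$$\Pr\bigl(\operatorname{codim}\Sigma_j(S)\le j\bigr)\le\bigl(4d^2e^{-\rho/(2\mu)}\bigr)^j\le(e^{-\lambda}/2)^j .$$
These bounds sum to at most $e^{-\lambda}$. Suppose that none of the events occurs. Stratifying by the dimension of the kernel, we see that
$$W=\{(y,v)\;;\;v\ne0,\ \mathrm d(F_S)_y(v)=0\}$$
has dimension less than $d$.

For a quadratic map, $F(x)-F(x')=\mathrm dF_{(x+x')/2}(x-x')$. So every signal that shares its observations with another has the form $y+v/2$ with $(y,v)\in W$. These signals lie in a proper subvariety. ∎

## 4. Conclusion

The near-linear sampling bound of [1] depends on both of its qualifications. Even when every tangent space has coherence within a constant factor of the minimum, removing either one can require quadratically many samples. For the size of the exceptional set, Theorems 1 and 2 give the cost up to a constant at every codimension.

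We have not closed the factor $\log d$ between Theorems 4 and 5. We also do not know whether the ambiguity of Theorem 4 can occur in bounded degree, or whether Theorem 1 holds in degree two. Finally, our examples use repeated coordinates and very unequal scales. It would be useful to find a natural condition that excludes them and restores near-linear sampling for all signals.

## Appendix A. Random Hyperplane Sections

The following lemma underlies all our upper bounds. Counting components by degree under successive hyperplane sections is the classical proof of Bézout's inequality; see [15, Chapter 8]. We add a weight that depends on the dimension and decays under random sampling. For linear spaces, related estimates go back to Karger's sampling theorem for matroids [16].

**Lemma A.1.** *Let $Y_0$ be an irreducible projective variety of dimension $D-1$, and let $h_1,\dots,h_n$ be linear forms on its ambient space. Let $\mathcal L$ be a family of irreducible subvarieties of $Y_0$ of dimension $j-1$. Let $\mu>0$, and let $r_\ell\ge j$ for $j\le\ell\le D$.*

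*Suppose that on each irreducible $Y\subseteq Y_0$ of dimension $\ell-1$ that contains a member of $\mathcal L$, at least $r_\ell/\mu$ of the forms are not identically zero. Then the probability that all $h_i$ with $i\in S$ vanish on a common member of $\mathcal L$ is at most*
$$\deg(Y_0)\cdot\prod_{\ell=j+1}^D\frac{r_\ell}{r_\ell-j/2}\cdot\exp\Bigl(-\frac{j\rho}{2\mu}\Bigr).$$

*Proof.* Define $\psi(j-1)=0$, $\psi(j)=1$, and $\psi(\ell)=\psi(\ell-1)\,r_\ell/(r_\ell-j/2)$ for $\ell>j$. Then
$$r_\ell\bigl(\psi(\ell)-\psi(\ell-1)\bigr)\ge\tfrac j2\,\psi(\ell)\qquad(j\le\ell\le D).\tag{6}$$

Let the indices arrive at independent exponential times of mean one. By time $\rho$, each has arrived with probability $1-e^{-\rho}\le\rho$. The event in question is decreasing in $S$, so it suffices to bound its probability for the set of indices that have arrived by time $\rho$.

We maintain a list of irreducible varieties, initially just $Y_0$, and we may assume $\mathcal L\neq\emptyset$. When $i$ arrives, we replace each listed $Y$ on which $h_i$ is nonzero by those components of $Y\cap\{h_i=0\}$ that contain a member of $\mathcal L$. Repetitions are allowed. Every form that has arrived vanishes on every listed variety. By irreducibility, any member of $\mathcal L$ on which all these forms vanish lies in some listed variety.

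Consider the potential
$$\Phi_t=\sum_{Y\text{ listed at time }t}\deg(Y)\,\psi(\dim Y+1).$$
It is at least $1$ whenever the list is nonempty.

When a variety $Y$ of dimension $\ell-1$ is replaced, its successors have dimension $\ell-2$ and total degree at most $\deg Y$. Its contribution therefore falls by at least $\deg(Y)(\psi(\ell)-\psi(\ell-1))$. By hypothesis, this happens at rate at least $r_\ell/\mu$. The process has finitely many states, and summing over the list with (6) gives
$$\frac{\mathrm d}{\mathrm dt}\,\mathbb E\Phi_t\le-\frac j{2\mu}\,\mathbb E\Phi_t .$$
Hence $\Pr(\Phi_\rho\ge1)\le\mathbb E\Phi_\rho\le\deg(Y_0)\,\psi(D)\,e^{-j\rho/(2\mu)}$. ∎
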